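# A Short Proof of Resilience for Distributed Optimization Under Bounded Cyber-Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper gives a short, self-contained proof of the resilience theorem of Gusrialdi and Qu for distributed optimization. For strictly convex objectives with locally Lipschitz gradients on a connected undirected graph, a sufficiently large gain eventually keeps all local estimates within any prescribed distance of the optimizer, provided that the injections and their derivatives are bounded independently of the gain. The proof consists of one change of variables and one estimate of a squared Euclidean norm. It needs no equilibrium of the attacked system. A small modification removes the bound on the derivatives of the injections.

**Index Terms—** Distributed optimization, false data injection, resilience, saddle-point dynamics, ultimate boundedness.

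## I. INTRODUCTION

Distributed optimization lets a network of agents minimize the sum of their private objectives by exchanging information with neighbors. In continuous time, a standard method is to run the saddle-point dynamics of Arrow, Hurwicz and Uzawa [1] on the agreement constraint [2], [3]. An adversary who injects false data into the messages or the local updates can steer these dynamics away from the optimizer. Algorithms that withstand such attacks, with guarantees that are easy to verify, are therefore of interest.

The work [4] proves input-to-state stability of saddle-point dynamics under additive disturbances. However, it requires uniform positive lower and upper bounds on the Hessian. The work [5] protects consensus systems by coupling them to a virtual network, and [6] applies this design to distributed optimization with attacked communication channels. Gusrialdi and Qu [7] allow bounded injections on every link and every local update, and their objectives need not be strongly convex. Their main theorem states that any accuracy is achieved once a single gain $\beta$ is large enough.

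The argument in [7], which is the only one we know for this theorem, has three stages. It posits a steady state of the attacked system and of the injections. It then argues for convergence to that state, using a Lyapunov function with two cross terms between states and injections. Finally, it locates the steady state as $\beta\to\infty$. However, bounded injections need not settle, and the estimates may then fail to converge (Example 1).

This paper proves the theorem by comparing the estimates directly with the optimizer, displaced by a signal of size $O(1/\beta)$. The contributions are as follows:

- In contrast to [7], the proof has a single stage. Its Lyapunov function is a sum of two squared norms, and its derivative has four terms.
- Under the assumptions of [7], the proof covers all initial states and all admissible injections, convergent or not. It invokes no external stability theorem.
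- With a different displacement, the same argument covers injections that are only measurable and bounded independently of the gain.

Several ingredients are borrowed. The multiplier $z^*$ and the combination of a squared distance with the first-order convexity inequality are standard for attack-free dynamics [3, Prop. 3.2 and proof of Thm. 4.1]. The function $F$ below is a Bregman divergence [8], and the proof ends with the usual ultimate boundedness argument [9]. Moreover, after completing squares, the cross terms in [7] already amount to an attack-dependent displacement of size $O(1/\beta)$. The simplification here comes from centering the displacement at the optimizer and choosing it to cancel exactly the forcing in the projected virtual dynamics.

Section II recalls the model. Section III contains the proof and two complements. Section IV works out an explicit gain for an example, and Section V concludes.

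## II. PROBLEM FORMULATION

### A. Notations and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix and $\mathbf 1\in\mathbb R^n$ for the vector of ones. A differentiable convex function $\phi$ satisfies

$$\phi(b)\ge \phi(a)+(b-a)^T\nabla\phi(a), \tag{1}$$

and the inequality is strict if $\phi$ is strictly convex and $a\ne b$.

The Laplacian $L$ of a connected undirected graph is symmetric and positive semidefinite, with kernel spanned by $\mathbf 1$. Let $L^+$ be its pseudoinverse. Then $P=LL^+$ is the orthogonal projection onto $\mathbf 1^\perp$, and

$$PL=LP=L,\qquad PL^+=L^+.$$

The matrix $H=L+I$ commutes with $L$ and $P$, and $v^THv\ge\|v\|^2$ for all $v$.

### B. Problem Statement

A network of $n$ agents seeks to minimize $\sum_i f_i$, where $f_i:\mathbb R\to\mathbb R$ is known to agent $i$. This agent holds an estimate $x_i$ and a virtual state $z_i$. With $f(x)=\sum_i f_i(x_i)$, the attacked algorithm [7, eq. (14)] is

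$$\begin{aligned}
\dot x&=-Lx+\beta Lz-\beta\nabla f(x)+d(t),\\
\dot z&=-Hz-\beta Lx+d'(t).
\end{aligned} \tag{2}$$

Each entry of $d$ and $d'$ is a finite sum of injected signals. The prime is a label and does not denote a derivative. The hypotheses are those of [7].

**Assumption 1.** Each $f_i$ is strictly convex and differentiable with a locally Lipschitz gradient, and $\sum_i f_i$ attains its minimum at a point $x^*\in\mathbb R$.

**Assumption 2.** $L$ is the Laplacian of a fixed, connected, undirected graph.

**Assumption 3.** There is a constant $D$, independent of $t$ and $\beta$, that bounds $\|d\|$, $\|d'\|$, $\|\dot d\|$ and $\|\dot d'\|$.

The injections may depend on the state, as long as these bounds hold along the solution. Given $\epsilon>0$, the objective is

$$\limsup_{t\to\infty}|x_i(t)-x^*|\le\epsilon,\qquad i=1,\dots,n. \tag{3}$$

In [7, eq. (10)] the objective is written with $\lim$, and the independence of $D$ from $\beta$ is implicit. The next example shows that both must be read as above.

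**Example 1.** Let $f_i(x_i)=x_i^2/2$, so that $x^*=0$, and let $d'=0$. For $d(t)=(\sin t)\mathbf 1$, system (2) has the solution

$$x(t)=\frac{\beta\sin t-\cos t}{\beta^2+1}\,\mathbf 1,\qquad z(t)=0.$$

Thus $|x_i(t)-x^*|$ has no limit, whatever the gain. If instead the attacker could choose $d=\beta\mathbf 1$, then $(x,z)=(\mathbf 1,0)$ would be an equilibrium for every $\beta$.

When the injections converge, Proposition 2 below shows that (3) also holds with an ordinary limit.

## III. MAIN RESULTS

Optimality of $x^*$ gives $\mathbf 1^T\nabla f(x^*\mathbf 1)=0$. Hence $z^*=L^+\nabla f(x^*\mathbf 1)$ satisfies

$$Lz^*=\nabla f(x^*\mathbf 1),\qquad Pz^*=z^*. \tag{4}$$

Set $\tilde x=x-x^*\mathbf 1$ and

$$F(v)=f(x^*\mathbf 1+v)-f(x^*\mathbf 1)-v^T\nabla f(x^*\mathbf 1).$$

The function $F$ is convex, with $F(0)=0$ and $\nabla F(0)=0$. By the strict form of (1), $F(v)>0$ for $v\neq0$.

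### A. Analysis of Resilience

The following is [7, Thm. 1], with the quantifiers made explicit.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon>0$. There is a $\beta_0$, depending only on $\epsilon$, $D$, $L$ and $f$, such that for every $\beta\ge\beta_0$, every solution of (2) exists and is bounded on $[0,\infty)$, and satisfies $\|x(t)-x^*\mathbf 1\|\le\epsilon$ for all sufficiently large $t$. In particular, (3) holds.*

*Proof.* Let $p=L^+(d'-Hz^*)$, so that $Lp=Pd'-Hz^*$. Define

$$s=p/\beta,\qquad e=\tilde x-s,\qquad w=Pz-z^*.$$

Then $Lx=Le+Ls$, and (4) gives $Lz-\nabla f(x)=Lw-\nabla F(\tilde x)$. Substituting into (2), with its second equation multiplied by $P$, yields

$$\begin{aligned}
\dot e&=-Le+\beta Lw-\beta\nabla F(\tilde x)+r,\\
\dot w&=-Hw-\beta Le,
\end{aligned} \tag{5}$$

where $r=d-Ls-\dot s$. The second equation has no forcing because $\beta Ls=Pd'-Hz^*$. By Assumption 3, there is a $C\ge1$, depending only on $D$, $L$ and $f$, such that for all $\beta\ge1$,

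$$\|s\|\le C/\beta,\qquad \|r\|\le C-1. \tag{6}$$

Let $V=\frac12(\|e\|^2+\|w\|^2)$. The coupling terms in $\dot V$ cancel since $L$ is symmetric, and (1) gives $-e^T\nabla F(\tilde x)\le F(s)-F(\tilde x)$. Using also $e^Tr\le-\|e\|+C\|\tilde x\|+C\|s\|$, we obtain

$$\begin{aligned}
\dot V&=-e^TLe-w^THw+e^Tr-\beta e^T\nabla F(\tilde x)\\
&\le-\|e\|-\|w\|^2+\big[C\|\tilde x\|-\beta F(\tilde x)\big]+\big[C\|s\|+\beta F(s)\big].
\end{aligned} \tag{7}$$

Put $\delta=\min\{1,\epsilon/2\}$. For large $\beta$, each bracket is at most $\delta^2/3$, uniformly in the state and in time:

- *First bracket.* Let $\eta=\delta^2/(3C)$ and $m=\min_{\|v\|=\eta}F(v)>0$. If $\|\tilde x\|\le\eta$, the bracket is at most $C\eta=\delta^2/3$. Otherwise, convexity and $F(0)=0$ give $F(\tilde x)\ge m\|\tilde x\|/\eta$, so the bracket is nonpositive for $\beta\ge C\eta/m$.
- *Second bracket.* It is at most $C^2/\beta+\beta\max_{\|v\|\le C/\beta}F(v)$. This tends to zero as $\beta\to\infty$, because $F(v)=o(\|v\|)$ at the origin.

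Choose $\beta_0\ge C/\delta$ so that both bounds hold for all $\beta\ge\beta_0$. Since $\|e\|+\|w\|^2\ge\min\{1,2V\}$, inequality (7) gives $\dot V\le-\delta^2/3$ whenever $2V\ge\delta^2$. Therefore

$$V(t)\le\max\{\delta^2/2,\;V(0)-\delta^2t/3\}$$

for as long as the solution exists. Thus $x$ is bounded. So is $z$, which solves a stable linear equation with bounded input, and hence the solution exists for all $t\ge0$. For $t\ge3V(0)/\delta^2$,

$$\|\tilde x\|\le\|e\|+\|s\|\le\delta+C/\beta\le\epsilon. \qquad\blacksquare$$

**Remark 1.** The proof applies unchanged to a decision variable in $\mathbb R^q$, with $L\otimes I_q$ in place of $L$ and $\mathbf 1\otimes x^*$ in place of $x^*\mathbf 1$. The matrix $P$ then projects onto the vectors whose $n$ blocks sum to zero.

### B. Other Classes of Injections

The proof of Theorem 1 does not rely on the two results below. The first shows that the attacker may switch arbitrarily fast. Solutions are then absolutely continuous, and differential relations hold almost everywhere.

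**Proposition 1.** *Theorem 1 remains true if Assumption 3 is weakened to the following: $d$ and $d'$ are measurable and satisfy $\|d\|,\|d'\|\le D$, with $D$ independent of $t$ and $\beta$.*

*Proof.* Keep $p$ and $e=\tilde x-s$, but define $s$ and $w$ by

$$\dot s=-(\beta I+H)s+p,\quad s(0)=0,\qquad w=Pz-z^*-Ls.$$

Variation of constants gives $\|s\|\le\sup_t\|p(t)\|/(\beta+1)$. Substitution into (2) gives

$$\dot w=-Hw-\beta Le+L(p-Hs-\beta s-\dot s)=-Hw-\beta Le.$$

It also gives the first equation of (5), with

$$r=d-Ls-\dot s+\beta L^2s=d-p+(\beta+1)s+\beta L^2s.$$

Hence (5) and (6) hold with a constant $C$ depending only on $D$, $L$ and $f$. The rest of the proof of Theorem 1 is unchanged. $\blacksquare$

The second result recovers convergence to a steady state when the injections have one, which is the situation considered in the proof in [7].

**Proposition 2.** *In the setting of Theorem 1 or Proposition 1, let $\beta\ge\beta_0$. If $d(t)$ and $d'(t)$ converge as $t\to\infty$, then so do $x(t)$ and $z(t)$. Consequently, (3) holds with $\lim$ in place of $\limsup$.*

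*Proof.* Write (2) as $\dot\xi=G(\xi)+b(t)$, where $\xi=(x,z)$ and $b=(d,d')$. For $\xi\ne\hat\xi$, strict convexity gives

$$(\xi-\hat\xi)^T\big(G(\xi)-G(\hat\xi)\big)\le-\|z-\hat z\|^2-\beta(x-\hat x)^T\big(\nabla f(x)-\nabla f(\hat x)\big)<0.$$

The solution stays in a closed ball of some diameter $R>0$. Fix $\rho\in(0,R)$. By compactness, there is a $c>0$ such that the left side is at most $-c$ for all pairs in this ball with $\|\xi-\hat\xi\|\ge\rho$.

Choose $T$ such that $R\|b(t+h)-b(t)\|\le c/2$ for all $t\ge T$ and $h>0$. Then $W(t)=\|\xi(t+h)-\xi(t)\|^2$ satisfies $\dot W\le-c$ whenever $t\ge T$ and $W\ge\rho^2$. Hence $W(t)\le\rho^2$ for all $t\ge T+R^2/c$ and all $h>0$. Since $\rho$ is arbitrarily small, $\xi(t)$ converges by the Cauchy criterion. $\blacksquare$

## IV. AN ILLUSTRATIVE EXAMPLE

On any connected undirected graph, consider

$$f_i(x_i)=\sqrt{1+x_i^2}+a_ix_i,\qquad \sum_i a_i=0.$$

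These objectives satisfy Assumption 1 with $x^*=0$. Their gradients are bounded, so they are not strongly convex.

A large gain is needed here even for boundedness. Under the constant injection $d=\kappa\mathbf 1$, system (2) gives $\mathbf 1^T\dot x\ge n(\kappa-\beta)$, so $x$ is unbounded whenever $\beta<\kappa$.

The proof of Theorem 1 supplies a sufficient gain. We have $F(v)=\sum_i\big(\sqrt{1+v_i^2}-1\big)$, so $F(v)\le\|v\|^2/2$ for all $v$, and $F(v)\ge\|v\|^2/3$ for $\|v\|\le1$. Thus $m\ge\eta^2/3$, and the first bracket in (7) is at most $\delta^2/3$ once $\beta\ge9C^2/\delta^2$. For such $\beta$, the second bracket is at most $3C^2/(2\beta)\le\delta^2/6$. Consequently, for $\epsilon\le2$ and $C$ as in (6), every gain

$$\beta\ge 36\,C^2/\epsilon^2$$

achieves (3) from every initial state.

## V. CONCLUSION AND FUTURE WORK

The resilience theorem of [7] follows from the single inequality (7), once the optimizer is displaced so as to cancel the forcing in the projected virtual dynamics. Strict convexity controls the remaining injection, and differentiability at the optimizer controls the cost of the displacement. The same inequality handles measurable injections bounded independently of the gain. The argument relies on a fixed symmetric Laplacian, and directed or switching graphs are left for future work.
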